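\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0em}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle #1, #2\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\GG{\mathcal{G}}
\newcommand\KK{\mathcal{K}}
\newcommand\MM{\mathcal{M}}
\newcommand\NN{\mathcal{N}}
\newcommand\OO{\mathcal{O}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\pBss{\partial_B^{ss}}
\newcommand\pBsw{\partial_B^{sw}}
\newcommand\pBws{\partial_B^{ws}}
\newcommand\pBww{\partial_B^{ww}}
\newcommand\capa{\operatorname{cap}}
\newcommand\fsupp{\operatorname{f-supp}}
\newcommand\supp{\operatorname{supp}}
\newcommand\dist{\operatorname{dist}}
\newcommand\weakly{\rightharpoonup}
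\newcommand\toSOT{\stackrel{\textup{SOT}}{\longrightarrow}}
\newcommand\toWOT{\stackrel{\textup{WOT}}{\longrightarrow}}
\newcommand\togamma{\stackrel{\gamma}{\to}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Generalized derivatives of the obstacle problem for controls in $L^2$ and for controls on subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bouligand generalized derivatives of the solution operator of the obstacle problem were computed by Rauls and Wachsmuth for the control space $H^{-1}(\Omega)$, and the case of $L^2(\Omega)$ was left open. We prove an exact chain rule for smooth control operators with a unique continuation property. It determines the generalized derivatives, for arbitrary obstacles, on $L^2(\Omega)$ and on every other densely and compactly embedded Banach space. We also treat controls which act only on a subdomain, provided that the inactive set is open. In this case a new condition appears. As an application, we compute the Bouligand subdifferential of the reduced objective of an optimal control problem.
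\end{abstract}

\noindent\textbf{MSC:} 49J52, 49K40, 47J20, 31C15

\section{Introduction}
The subject of this paper is the controlled obstacle problem
\begin{equation}\label{eq:obstacle}
\text{Find } y\in K:\quad \dual{-\Delta y-f}{z-y}\ge0\quad\forall z\in K,
\qquad\text{where } f=\Phi(u).
\end{equation}
It is posed on a bounded open set $\Omega\subset\R^d$, $d\ge2$. The obstacle $\psi\colon\Omega\to[-\infty,\infty)$ is only required to be quasi upper-semicontinuous and to admit a feasible function,
\[
K:=\{v\in H_0^1(\Omega)\mid v\ge\psi\text{ q.e.\ on }\Omega\}\ne\emptyset .
\]
The control $u$ belongs to a Banach space $U$, and $\Phi\colon U\to H^{-1}(\Omega)$ is continuously Fr\'echet differentiable. Throughout, we assume that $U$ is separable or that $\Phi$ is affine. We write $S\colon f\mapsto y$ for the solution operator and $T:=S\circ\Phi$ for the control-to-state map.

We want to find all limits of derivatives $T'(u_n)$ along sequences of G\^ateaux points $u_n$ which approach a given control $u$. The controls may converge strongly or weakly, and the derivatives may converge in the strong or in the weak operator topology. This gives four sets $\pBss T(u)$, $\pBsw T(u)$, $\pBws T(u)$ and $\pBww T(u)$, where the first letter refers to the controls. For $U=H^{-1}(\Omega)$ and $\Phi=\mathrm{id}$, these sets were studied in \cite{RW}. It is pointed out in Section~7 of that paper that optimal control calls for $U=L^2(\Omega)$, and this case is left open. The difficulty is that the G\^ateaux points constructed there are perturbations of $f$ by distributions which in general do not belong to $L^2(\Omega)$.

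Let $I$ and $A_s$ be the inactive and the strictly active set at $f=\Phi(u)$. We denote by $L_O$ the solution operator of the Dirichlet problem on a quasi-open set $O$, and by $L_\mu$ that of the relaxed problem $-\Delta z+\mu z=h$ with a capacitary measure $\mu$. Our main result (Theorems~\ref{thm:ss} and~\ref{thm:sw}) is the pair of identities
\begin{equation}\label{eq:main}
\begin{aligned}
\pBss T(u)&=\{L_O\,\Phi'(u)\mid I\subset_q O\subset_q\Omega\setminus A_s\},\\
\pBsw T(u)&=\{L_\mu\,\Phi'(u)\mid \mu(I)=0,\ \mu=+\infty\text{ on }A_s\}.
\end{aligned}
\end{equation}
They hold whenever
\begin{equation}\label{eq:UC}\tag{UC}
p\in H_0^1(\Omega\setminus A_s),\quad -\Delta p=0\text{ in }H_0^1(I)^\star,\quad \Phi'(u)^\star p=0
\qquad\Longrightarrow\qquad p=0 .
\end{equation}
No regularity of $\Omega$, $\psi$ or $y$ is needed. If, in addition, $\Phi$ is affine with a compact linear part, then $\pBws T(u)=\pBss T(u)$ and $\pBww T(u)=\pBsw T(u)$. Condition \eqref{eq:UC} is trivial if $\Phi'(u)$ has dense range. Thus we obtain all four sets for $U=L^2(\Omega)$, and also for spaces as small as $L^\infty(\Omega)$ or $C^k(\bar\Omega)$. Some condition on $\Phi$ is unavoidable, see Example~\ref{ex:noUC}.

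Next, we study controls which act on an open subset $\omega\subset\Omega$. Then both \eqref{eq:UC} and \eqref{eq:main} can fail. Assuming that $I\cup\omega$ is open, we nevertheless obtain a complete description (Theorem~\ref{thm:local}): in \eqref{eq:main}, the set $I$ has to be replaced by $I\cup Z$, where $Z$ is an explicit region in which no control can lower the state. For $d\le3$, an upper-semicontinuous obstacle and $U=L^2(\omega)$, the openness assumption holds at every control. Finally, these results give the exact Bouligand subdifferential of a reduced objective $J(T(u),u)$.

The closest earlier results are the following. For $U=H^{-1}(\Omega)$ and $\Phi=\mathrm{id}$, the first line of \eqref{eq:main} is \cite[Theorem~4.3]{RW}. The second line is \cite[Theorem~5.6]{RW}, under the hypotheses that $y\in C_0(\Omega)$, that $\psi\in C(\bar\Omega)\cap H^1(\Omega)$, and that $\psi\in H_0^1(\Omega)$ or $\psi<0$ on $\partial\Omega$. The same hypotheses are used in the analysis of penalty methods in \cite{AW}. For monotone control operators on ordered spaces, including $L^2(\Omega)$, one element $L_I\Phi'(u)$ of the generalized differential was found in \cite{RU19}, and a second one, $L_{\Omega\setminus A_s}\Phi'(u)$, in \cite{RU21}. The latter paper also covers two obstacles and more general elliptic operators, which we do not consider. We know of no earlier description of the whole differential for a control space such as $L^2(\Omega)$. For a nonsmooth semilinear equation, such descriptions are given in \cite{CCMW}.

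Our proof does not construct G\^ateaux points. Instead, we show that the perturbation used in \cite{RW} singles out $L_O$ among all operators $L_\mu$, and that this property survives an approximation of the perturbation by controls. Here we use the pointwise convexity of $S$, whose relevance for generalized derivatives was shown in \cite{CW}. To pass from the sets $O$ to the measures $\mu$, we have to approximate $\mu$ by holes which lie inside the active set. The classical density results of \cite{DMMo} and \cite{DMMa} do not guarantee this. Our construction borrows the matching of local masses from \cite{DMMa} and the simultaneous adjustment of disjoint holes from the work \cite{HN} on harmonic measures.

The paper is organized as follows. Section~\ref{sec:prelim} states the known results on which we rely. The approximation of capacitary measures is carried out in Section~\ref{sec:holes}. The two lines of \eqref{eq:main} are proved in Sections~\ref{sec:SOT} and~\ref{sec:WOT}. Section~\ref{sec:local} deals with controls on subdomains, and Section~\ref{sec:stat} with optimal control.

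\section{Notation and preliminary results}\label{sec:prelim}
We equip $H_0^1(\Omega)$ with the scalar product $(v,z):=\int_\Omega\nabla v\cdot\nabla z\dd x$ and the norm $\norm{v}:=(v,v)^{1/2}$. Its pairing with $H^{-1}(\Omega)$ is $\dual\cdot\cdot$. We write $L_n\toSOT L$ if $L_nh\to Lh$ for all $h$, and $L_n\toWOT L$ if $L_nh\weakly Lh$ for all $h$. In the latter case, $h_n\to h$ implies $L_nh_n\weakly Lh$. Statement numbers in \cite{RW} refer to the arXiv version.

\subsection{Capacity theory}
We use the notions of capacity theory as in \cite[Section~2.1]{RW}. Sobolev functions are identified with quasi-continuous Borel representatives, and quasi-open and quasi-closed sets are taken to be Borel sets. The symbols $\subset_q$ and $=_q$ stand for inclusion and equality up to capacity zero. For quasi-open $O\subset\Omega$, the closed subspace $H_0^1(O)$ consists of all $v\in H_0^1(\Omega)$ which vanish q.e.\ on $\Omega\setminus O$.

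The following standard facts will be used without comment. A function $v\in H_0^1(\Omega)$ which is nonnegative a.e.\ on an open set is nonnegative q.e.\ on this set. We have $\nabla v=0$ a.e.\ on $\{v=0\}$. The map $v\mapsto\abs v$ is weakly sequentially continuous on $H_0^1(\Omega)$.

\begin{lemma}[{\cite[Lemmas~2.4 and~2.5]{RW}}]\label{lem:cap}\leavevmode
\begin{enumerate}
\item If $O_1,O_2$ are quasi-open, then $H_0^1(O_1)+H_0^1(O_2)$ is dense in $H_0^1(O_1\cup O_2)$.
\item Every nonnegative $\xi\in H^{-1}(\Omega)$ is a Radon measure which vanishes on sets of capacity zero, and $\dual\xi v=\int_\Omega v\dd\xi$ for $v\in H_0^1(\Omega)$. There is a quasi-closed set $\fsupp(\xi)$ such that $\dual\xi{\abs v}=0$ if and only if $v=0$ q.e.\ on $\fsupp(\xi)$.
\end{enumerate}
\end{lemma}
By applying (ii) to the negative part of $v$, we see that $\dual\xi v\ge0$ as soon as $v\ge0$ q.e.\ on $\fsupp(\xi)$.

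\subsection{Capacitary measures}
The set $\MM_0(\Omega)$ of capacitary measures consists of the Borel measures $\mu$ with values in $[0,\infty]$ which vanish on sets of capacity zero and are outer regular with respect to quasi-open sets. We put $V_\mu:=H_0^1(\Omega)\cap L^2_\mu(\Omega)$. For $h\in H^{-1}(\Omega)$, the function $z=L_\mu h$ is the unique solution of
\begin{equation}\label{eq:relaxed}
z\in V_\mu,\qquad (z,v)+\int_\Omega z\,v\dd\mu=\dual hv\quad\forall v\in V_\mu .
\end{equation}
The operator $L_\mu\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ is self-adjoint and has norm at most one. One writes $\mu_n\togamma\mu$ for $L_{\mu_n}\toWOT L_\mu$.

For quasi-closed $C$, the measure $\infty_C\in\MM_0(\Omega)$ is zero on the sets which meet $C$ in capacity zero and $+\infty$ on all other Borel sets. For quasi-open $O$, the operator $L_O:=L_{\infty_{\Omega\setminus O}}$ maps $h$ to the function $z\in H_0^1(O)$ with $(z,v)=\dual hv$ for all $v\in H_0^1(O)$. In particular,
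\begin{equation}\label{eq:energy}
\norm{L_Oh}^2=\dual h{L_Oh}.
\end{equation}
We abbreviate
\[
w_\mu:=L_\mu1,\qquad\sigma_\mu:=1+\Delta w_\mu,\qquad w_O:=L_O1,\qquad\sigma_O:=1+\Delta w_O .
\]

\begin{lemma}\label{lem:gamma}
Let $\mu,\mu_n,\nu\in\MM_0(\Omega)$, let $O,O'$ be quasi-open and let $C$ be quasi-closed.
\begin{enumerate}
\item We have $\mu_n\togamma\mu$ if and only if $w_{\mu_n}\to w_\mu$ in $L^2(\Omega)$. In particular, $w_\mu=w_\nu$ implies $L_\mu=L_\nu$.
\item Every sequence in $\MM_0(\Omega)$ has a $\gamma$-convergent subsequence.
\item If $\mu_n\togamma\mu$, then $\mu_n+\infty_C\togamma\mu+\infty_C$.
\item We have $\{w_O>0\}=_qO$ and $\fsupp(\sigma_O)=_q\Omega\setminus O$.
\item We have $0\le w_\mu\le w_\Omega\in L^\infty(\Omega)$ and $\sigma_\mu\ge0$. If $O\subset_qO'$, then $w_O\le w_{O'}$.
\end{enumerate}
\end{lemma}
Parts (i)--(iv) are Lemma~3.4 and Theorems~3.8, 3.16 and~3.9 of \cite{RW}, where (ii) goes back to \cite{DMMo}. For (v), see \cite[Section~2]{DMG}.

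\subsection{Differentiability of the solution operator}
The map $S$ is Lipschitz continuous with constant one. For $f\in H^{-1}(\Omega)$, the multiplier $\xi(f):=-\Delta S(f)-f$ is nonnegative. The active, inactive and strictly active sets are
\[
A(f):=\{S(f)=\psi\},\qquad I(f):=\Omega\setminus A(f),\qquad A_s(f):=\fsupp(\xi(f)).
\]
The set $A(f)$ is quasi-closed and $A_s(f)\subset_qA(f)$. By \cite{Mignot}, see also \cite[Section~2.2]{RW}, the directional derivative $z=S'(f;h)$ exists and is the unique solution of
\begin{equation}\label{eq:dirder}
z\in\KK(f),\qquad\dual{-\Delta z-h}{v-z}\ge0\quad\forall v\in\KK(f),
\end{equation}
where $\KK(f):=\{v\in H_0^1(\Omega\setminus A_s(f))\mid v\ge0\text{ q.e.\ on }A(f)\}$. Since $S$ is Lipschitz continuous, so is $S'(f;\cdot)$, and
\begin{equation}\label{eq:hadamard}
\frac{S(f+t_nh_n)-S(f)}{t_n}\to S'(f;h)\quad\text{in }H_0^1(\Omega)\qquad\text{if }t_n\searrow0,\ h_n\to h .
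\end{equation}
Consequently, $T'(u;k)=S'(\Phi(u);\Phi'(u)k)$. Note that $\KK(f)\cap-\KK(f)=H_0^1(I(f))$. Testing \eqref{eq:dirder} with the elements of this subspace gives
\begin{equation}\label{eq:inI}
S'(f;h)\in H_0^1(I(f))\quad\Longrightarrow\quad S'(f;h)=L_{I(f)}h .
\end{equation}

Let $D_T\subset U$ be the set of points at which $T$ is G\^ateaux differentiable. The formula in the next lemma appears in \cite{RU19,RU21}.

\begin{lemma}\label{lem:gateaux}
The set $D_T$ is dense in $U$, and $T'(u)=L_{I(\Phi(u))}\Phi'(u)$ for all $u\in D_T$.
\end{lemma}
\begin{proof}
A locally Lipschitz map from a separable Banach space into a Hilbert space is G\^ateaux differentiable on a dense set, see \cite[Theorem~6.42]{BL}. If $U$ is not separable, then $\Phi(u)=g+Bu$ by our standing assumption. Since $H^{-1}(\Omega)$ is separable, there is a closed separable subspace $U_0\subset U$ such that $BU_0$ is dense in $BU$. Given $u\in U$, the map $U_0\ni k\mapsto T(u+k)$ has G\^ateaux points $k$ arbitrarily close to zero. For such $k$, the map $S'(\Phi(u+k);\cdot)$ is linear on $BU_0$ and, by continuity, on $BU$. Hence $u+k\in D_T$.

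If $u\in D_T$ and $k\in U$, then both $T'(u)k$ and $-T'(u)k=T'(u)(-k)$ lie in $\KK(\Phi(u))$. Now \eqref{eq:inI} yields the formula.
\end{proof}

\subsection{Generalized differentials}
We adopt \cite[Definition~2.10]{RW}.

\begin{definition}
A bounded linear operator $\Xi\colon U\to H_0^1(\Omega)$ belongs to $\pBss T(u)$ (to $\pBsw T(u)$) if there are $u_n\in D_T$ with $u_n\to u$ and $T'(u_n)\toSOT\Xi$ (respectively, $T'(u_n)\toWOT\Xi$). The sets $\pBws T(u)$ and $\pBww T(u)$ are obtained by replacing $u_n\to u$ with the two conditions $u_n\weakly u$ and $T(u_n)\weakly T(u)$.
\end{definition}
Clearly, $\pBss T(u)\subset\pBws T(u)$ and $\pBsw T(u)\subset\pBww T(u)$. For $f\in H^{-1}(\Omega)$, we set
\begin{align*}
\OO(f)&:=\{O\text{ quasi-open}\mid I(f)\subset_qO\subset_q\Omega\setminus A_s(f)\},\\
\MM(f)&:=\{\mu\in\MM_0(\Omega)\mid\mu(I(f))=0,\ V_\mu\subset H_0^1(\Omega\setminus A_s(f))\}.
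\end{align*}
The last inclusion is the meaning of ``$\mu=+\infty$ on $A_s$'' in \eqref{eq:main}.

\begin{lemma}\label{lem:limits}
If $f_n\to f$ in $H^{-1}(\Omega)$, then $L_{I(f_n)}\toWOT L_\mu$ along a subsequence, for some $\mu\in\MM(f)$.
\end{lemma}
\begin{proof}
A subsequence converges by Lemma~\ref{lem:gamma}(ii). We combine three results of \cite{RW}. First, $L_{I(f_n)}\in\pBsw S(f_n)$ by Theorem~4.3. Second, every WOT limit of elements of $\pBsw S(f_n)$ lies in $\pBsw S(f)$ by Proposition~2.11(iii). Third, $\pBsw S(f)\subset\{L_\mu\mid\mu\in\MM(f)\}$ by Lemma~5.1. None of these results needs a regularity assumption.
\end{proof}

\section{Capacitary measures and holes in a prescribed set}\label{sec:holes}
In this section we show that a capacitary measure which is concentrated on a quasi-closed set $A$ is a $\gamma$-limit of compact subsets of $A$. Since $A$ may have empty interior, the holes cannot be balls. We select them by a maximality argument.

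For compact $E\subset\Omega$, we write $w^E:=w_{\Omega\setminus E}$ and $\sigma^E:=\sigma_{\Omega\setminus E}$. The measure $\sigma^E$ is supported in $E$, and $\sigma^\emptyset=0$. We first describe the effect of adding a hole.

\begin{lemma}\label{lem:addhole}
Let $E,P\subset\Omega$ be compact and $\varphi\in C_c^\infty(\Omega)$.
\begin{enumerate}
\item If $\varphi\ge0$ in $\Omega$ and $\varphi=0$ on $P$, then $\dual{\sigma^{E\cup P}}\varphi\le\dual{\sigma^E}\varphi$.
\item We have $\abs{\dual{\sigma^{E\cup P}-\sigma^E}\varphi}\le c\,\norm{\Delta\varphi}_{L^\infty}\capa(P)^{1/2}$, where $c$ depends only on $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $v:=w^E-w^{E\cup P}$, $M:=\norm{w_\Omega}_{L^\infty}$ and $H:=H_0^1(\Omega\setminus(E\cup P))$. Then $0\le v\le M$, $v=0$ q.e.\ on $E$, and $v$ is orthogonal to $H$. Moreover, $\dual{\sigma^{E\cup P}-\sigma^E}\varphi=(v,\varphi)$.

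(i) For $t>0$, we have $\min(\varphi,tv)\in H$. Therefore,
\[
0=(v,\min(\varphi,tv))=\int_{\{\varphi\le tv\}}\nabla v\cdot\nabla\varphi\dd x+t\int_{\{\varphi>tv\}}\abs{\nabla v}^2\dd x .
\]
Thus the first integral is nonpositive. It converges to $(v,\varphi)$ as $t\to\infty$, because $\nabla v=0$ a.e.\ on $\{v=0\}$.

(ii) Let $e\in H_0^1(\Omega)$ be the capacitary potential of $P$. It satisfies $e\ge0$, $e=1$ q.e.\ on $P$, $-\Delta e\ge0$ and $\norm e^2=\capa(P)$. The function $z:=(v-Me)^+$ belongs to $H$, so that
$\norm z^2=(v-Me,z)=-M(e,z)\le0$.
Hence $0\le v\le Me$ and $\abs{(v,\varphi)}\le M\norm{\Delta\varphi}_{L^\infty}\norm e_{L^1}$. Poincar\'e's inequality completes the proof.
\end{proof}

This allows us to prescribe finitely many masses at once.

\begin{lemma}\label{lem:masses}
Let $C_1,\dots,C_N\subset\Omega$ be pairwise disjoint compact sets, let $m_1,\dots,m_N\ge0$ and $\varepsilon>0$. There is a compact set $E\subset\bigcup_iC_i$ such that, for every $i$,
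\[
\sigma^E(C_i)\le m_i,\qquad\text{and}\qquad \sigma^E(C_i)\ge m_i-\varepsilon\quad\text{unless }C_i\subset E .
\]
\end{lemma}
\begin{proof}
Choose nonnegative $\varphi_i\in C_c^\infty(\Omega)$ with $\varphi_i=1$ on $C_i$ and $\varphi_i=0$ on $C_j$ for $j\ne i$. Then $\sigma^E(C_i)=\dual{\sigma^E}{\varphi_i}$ for all compact $E\subset\bigcup_jC_j$. Since $d\ge2$, the capacity of a ball with a fixed center tends to zero with its radius. By compactness, each $C_i$ is therefore a finite union of compact sets $P$, called pieces, with $c\,\norm{\Delta\varphi_i}_{L^\infty}\capa(P)^{1/2}\le\varepsilon$.

Consider all unions $E$ of pieces for which $\sigma^E(C_j)\le m_j$ holds for every $j$. This family is finite and contains the empty set. Let $E$ be a member which is maximal with respect to inclusion. If $C_i\not\subset E$, there is a piece $P\subset C_i$ with $P\not\subset E$, and $E\cup P$ violates one of the $N$ inequalities. By Lemma~\ref{lem:addhole}(i), those with $j\ne i$ remain valid. Thus $\sigma^{E\cup P}(C_i)>m_i$, and Lemma~\ref{lem:addhole}(ii) gives $\sigma^E(C_i)\ge m_i-\varepsilon$.
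\end{proof}

\begin{theorem}\label{thm:holes}
Let $A\subset\Omega$ be quasi-closed and let $\mu\in\MM_0(\Omega)$ satisfy $\mu(\Omega\setminus A)=0$. Then there are compact sets $E_n\subset A$ with $\infty_{E_n}\togamma\mu$.
\end{theorem}
\begin{proof}
The function $w_{\Omega\setminus A}$ vanishes $\mu$-a.e. Using it as a test function in the equation for $w_\mu$, we find $\dual{\sigma_\mu}{w_{\Omega\setminus A}}=0$. By Lemma~\ref{lem:gamma}(iv), this means $\sigma_\mu(\Omega\setminus A)=0$.

As in \cite[Proposition~4.7]{DMG}, we fix $\theta\in(0,1)$ and pass to
\[
w:=(1-\theta)w_\mu+\theta w_\Omega,\qquad\sigma:=1+\Delta w=(1-\theta)\sigma_\mu .
\]
Then $w>0$ q.e.\ on $\Omega$, and $\sigma\ge0$ is concentrated on $A$. We will show that $w$ lies in the $L^2(\Omega)$-closure of $\{w^E\mid E\subset A\text{ compact}\}$. Letting $\theta\to0$, the same then holds for $w_\mu$, and Lemma~\ref{lem:gamma}(i) gives the assertion.

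\emph{Step 1: Choice of the holes.}
The set $\Omega_n:=\{x\in\Omega\mid\dist(x,\partial\Omega)\ge1/n\}$ is compact, so $\sigma(\Omega_n)<\infty$. We split $A\cap\Omega_n$ into finitely many Borel sets of diameter at most $1/n$ and use the inner regularity of $\sigma$. This yields pairwise disjoint compact sets $C_{n,1},\dots,C_{n,N_n}\subset A$ of diameter at most $1/n$ with $\sigma(\Omega_n\setminus\bigcup_iC_{n,i})\le1/n$. Let $E_n$ be given by Lemma~\ref{lem:masses} for $m_i=\sigma(C_{n,i})$ and $\varepsilon=1/(nN_n)$. The deficits $\delta_{n,i}:=\sigma(C_{n,i})-\sigma^{E_n}(C_{n,i})$ satisfy
\begin{equation}\label{eq:deficit}
0\le\delta_{n,i}\le\sigma(C_{n,i}\cap E_n)+\frac1{nN_n},
\end{equation}
whether or not $C_{n,i}\subset E_n$. After passing to a subsequence, $w^{E_n}\weakly\hat w$ in $H_0^1(\Omega)$. It remains to prove $\hat w=w$.

\emph{Step 2: $\hat w\ge w$.}
Let $\varphi\in C_c^\infty(\Omega)$ be nonnegative and let $Q\subset\Omega$ be a compact neighborhood of $\supp\varphi$. Let $\Lambda_n$ be the set of all $i$ such that $C_{n,i}$ meets $\supp\varphi$, and pick $x_{n,i}\in C_{n,i}$ for $i\in\Lambda_n$. For large $n$, we have $C_{n,i}\subset Q\subset\Omega_n$ for all $i\in\Lambda_n$. Replacing $\varphi$ on $C_{n,i}$ by $\varphi(x_{n,i})$ and using $\sigma^{E_n}(C_{n,i})\le\sigma(C_{n,i})$, we get
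\[
\Bigl|\dual{\sigma-\sigma^{E_n}}\varphi-\sum_{i\in\Lambda_n}\varphi(x_{n,i})\,\delta_{n,i}\Bigr|
\le\frac{2\norm{\nabla\varphi}_{L^\infty}\,\sigma(Q)+\norm\varphi_{L^\infty}}n .
\]
Since $\dual{\sigma-\sigma^{E_n}}\varphi=(w^{E_n}-w,\varphi)$, it follows that
\begin{equation}\label{eq:limitdeficit}
(\hat w-w,\varphi)=\lim_{n\to\infty}\sum_{i\in\Lambda_n}\varphi(x_{n,i})\,\delta_{n,i}\ge0 .
\end{equation}
As $\varphi\ge0$ was arbitrary, the maximum principle gives $\hat w\ge w$. In particular, $\hat w>0$ holds q.e., and hence $\sigma$-a.e.

\emph{Step 3: The deficits vanish.}
We have $w^{E_n}=0$ q.e.\ on $E_n$ and $\abs{w^{E_n}-\hat w}\weakly0$ in $H_0^1(\Omega)$. Therefore,
\[
\int_{E_n}\hat w\dd\sigma\le\dual\sigma{\abs{w^{E_n}-\hat w}}\to0 .
\]
For $\varphi$ and $Q$ as above and $t>0$,
\[
\sigma(Q\cap E_n)\le\sigma(Q\cap\{\hat w<t\})+\frac1t\int_{E_n}\hat w\dd\sigma .
\]
Letting $n\to\infty$ and then $t\searrow0$, we obtain $\sigma(Q\cap E_n)\to0$. By \eqref{eq:deficit}, $\sum_{i\in\Lambda_n}\delta_{n,i}\le\sigma(Q\cap E_n)+1/n$ for large $n$. Thus the limit in \eqref{eq:limitdeficit} is zero for every $\varphi\ge0$, and $\hat w=w$.
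\end{proof}

\begin{corollary}\label{cor:dense}
For $f\in H^{-1}(\Omega)$ and $\mu\in\MM(f)$, there are $O_n\in\OO(f)$ with $L_{O_n}\toWOT L_\mu$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:holes} with $A=A(f)$ and set $O_n:=\Omega\setminus(E_n\cup A_s(f))\in\OO(f)$. By Lemma~\ref{lem:gamma}(iii),
\[
\infty_{\Omega\setminus O_n}=\infty_{E_n}+\infty_{A_s(f)}\togamma\mu+\infty_{A_s(f)} .
\]
All functions in $V_\mu$ vanish q.e.\ on $A_s(f)$. Hence, problem \eqref{eq:relaxed} is the same for $\mu$ and for $\mu+\infty_{A_s(f)}$.
\end{proof}

\section{Generalized derivatives in the strong operator topology}\label{sec:SOT}
From now on, $u\in U$ is fixed and we abbreviate
\[
f:=\Phi(u),\qquad B:=\Phi'(u),\qquad y:=S(f),\qquad I:=I(f),\qquad A_s:=A_s(f).
\]
We speak of the \emph{compact case} if $\Phi$ is affine and $B$ is compact. We begin with upper estimates, which do not require \eqref{eq:UC}.

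\begin{lemma}\label{lem:upper}
We have
\[
\pBss T(u)\subset\{L_OB\mid O\in\OO(f)\},\qquad\pBsw T(u)\subset\{L_\mu B\mid\mu\in\MM(f)\}.
\]
In the compact case, the same inclusions hold for $\pBws T(u)$ and $\pBww T(u)$, respectively.
\end{lemma}
\begin{proof}
Let $\Xi$ belong to one of these differentials and let $\{u_n\}\subset D_T$ be an associated sequence. In each case, $\Phi(u_n)\to f$ and $\Phi'(u_n)\to B$ in norm. By Lemma~\ref{lem:limits}, we may assume $L_n:=L_{I(\Phi(u_n))}\toWOT L_\mu$ with $\mu\in\MM(f)$. Lemma~\ref{lem:gateaux} shows that $T'(u_n)-L_nB\to0$ in norm. Hence $\Xi=L_\mu B$.

Now suppose that $T'(u_n)\toSOT\Xi$. This gives strong convergence of $L_n$ only on the range of $B$, so we have to construct the set $O$. Let $\{v_m\}$ be a dense sequence in $V^0:=\{v\in H_0^1(\Omega)\mid v=0\ \mu\text{-a.e.}\}$. The set $O:=\bigcup_m\{v_m\ne0\}$ is quasi-open with $\mu(O)=0$, whence $H_0^1(O)\subset V^0$. The closed space $H_0^1(O)$ contains all $v_m$, so that $H_0^1(O)=V^0$. From
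\[
H_0^1(I)\subset V^0\subset V_\mu\subset H_0^1(\Omega\setminus A_s)
\]
and Lemma~\ref{lem:gamma}(iv), we infer $O\in\OO(f)$.

For $k\in U$, the sequence $L_nBk$ converges strongly to $z:=L_\mu Bk$. Passing to the limit in \eqref{eq:energy} gives $\norm z^2=\dual{Bk}z$. A comparison with \eqref{eq:relaxed} shows $\int_\Omega z^2\dd\mu=0$, that is, $z\in H_0^1(O)$. Testing \eqref{eq:relaxed} with $v\in H_0^1(O)$, we arrive at $z=L_OBk$. Thus $\Xi=L_OB$.
\end{proof}

For the reverse inclusions, it is convenient to keep the factor $B$ separate. We define
\[
\GG(u):=\bigl\{L\bigm|\exists\{u_n\}\subset D_T:\ u_n\to u,\ L_{I(\Phi(u_n))}\toWOT L\bigr\}.
\]
By Lemma~\ref{lem:limits}, each element of $\GG(u)$ is of the form $L_\mu$ with $\mu\in\MM(f)$.

\begin{lemma}\label{lem:G}\leavevmode
\begin{enumerate}
\item Every sequence in $\GG(u)$ has a subsequence which converges in the WOT to an element of $\GG(u)$.
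\item If $L\in\GG(u)$, then $LB\in\pBsw T(u)$. If, in addition, $L=L_O$ for a quasi-open set $O$, then $LB\in\pBss T(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $L_{\mu_n}\in\GG(u)$. By Lemma~\ref{lem:gamma}(ii), we may assume $\mu_n\togamma\mu$. Choose $u_n\in D_T$ with $\norm{u_n-u}_U\le1/n$ and $\norm{w_{I(\Phi(u_n))}-w_{\mu_n}}_{L^2}\le1/n$. Then Lemma~\ref{lem:gamma}(i) yields $L_{I(\Phi(u_n))}\toWOT L_\mu$.

(ii) The first claim follows from Lemma~\ref{lem:gateaux}. If $L_{O_n}\toWOT L_O$, then \eqref{eq:energy} gives $\norm{L_{O_n}h}\to\norm{L_Oh}$ for every $h$, and therefore $L_{O_n}\toSOT L_O$. This proves the second claim.
\end{proof}

The next lemma says that every directional derivative of $T$ is reproduced by an element of $\GG(u)$. In finite dimensions, this is a familiar property of the Bouligand differential, see \cite{Qi}. The convexity argument is a variant of \cite[Lemma~2.8 and Theorem~2.12]{CW}.

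\begin{lemma}\label{lem:ray}
For every $k\in U$, there is $L\in\GG(u)$ with $LBk=S'(f;Bk)$.
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:subgradient}
S(g)+L_{I(g)}h\le S(g+h)\qquad\forall g,h\in H^{-1}(\Omega).
\end{equation}
The left-hand side equals $\psi$ q.e.\ on $A(g)$. Therefore, $z:=(S(g)+L_{I(g)}h-S(g+h))^+$ belongs to $H_0^1(I(g))$, and
\[
\norm z^2=\dual{\xi(g)}z-\dual{\xi(g+h)}z=-\dual{\xi(g+h)}z\le0 .
\]

By Lemma~\ref{lem:gateaux}, there are $u_n\in D_T$ with $\norm{u_n-u-k/n}_U\le n^{-2}$. We set $f_n:=\Phi(u_n)$ and obtain $h_n:=n(f_n-f)\to Bk$. Along a subsequence, $L_{I(f_n)}\toWOT L\in\GG(u)$. Using \eqref{eq:subgradient} with $g=f_n$ and $h=\mp h_n/n$, we find
\[
n\bigl(S(f+h_n/n)-S(f)\bigr)\le L_{I(f_n)}h_n\le n\bigl(S(f+2h_n/n)-S(f+h_n/n)\bigr).
\]
By \eqref{eq:hadamard}, both outer terms converge to $S'(f;Bk)$. The middle term converges weakly to $LBk$.
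\end{proof}

So far, we know only a single value of the operator $L$. For the right argument, however, one value determines the whole operator. For quasi-open $O$, let
\begin{equation}\label{eq:hO}
h_O:=-\Delta w_O-\sigma_O .
\end{equation}
This is the perturbation from the proof of \cite[Theorem~4.3]{RW}.

\begin{lemma}\label{lem:expose}
Let $O\in\OO(f)$. Then $S'(f;h_O)=w_O$. If $\mu\in\MM_0(\Omega)$ satisfies $L_\mu h_O=w_O$, then $L_\mu=L_O$.
\end{lemma}
\begin{proof}
We have $w_O\in\KK(f)$ and $\dual{\sigma_O}{w_O}=0$. Every $v\in\KK(f)$ is nonnegative q.e.\ on $\fsupp(\sigma_O)=_q\Omega\setminus O\subset_qA(f)$. Hence $\dual{-\Delta w_O-h_O}{v-w_O}=\dual{\sigma_O}v\ge0$, which is \eqref{eq:dirder}.

If $L_\mu h_O=w_O$, then $w_O\in V_\mu$ and \eqref{eq:relaxed} reads
\[
\int_\Omega w_O\,v\dd\mu+\dual{\sigma_O}v=0\qquad\forall v\in V_\mu .
\]
For $v\ge0$, both terms are nonnegative, so both vanish. Splitting $v$ into its positive and negative part, we see that both terms vanish for all $v\in V_\mu$. Consequently,
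\[
(w_O,v)+\int_\Omega w_O\,v\dd\mu=\dual{1-\sigma_O}v=\dual1v\qquad\forall v\in V_\mu .
\]
This means $w_O=w_\mu$, and Lemma~\ref{lem:gamma}(i) gives $L_\mu=L_O$.
\end{proof}

In general, $h_O$ is not in the range of $B$, nor in its closure. It will suffice to approximate $h_O$ up to directions in which $S'(f;\cdot)$ is linear. Let $W$ be the orthogonal complement of $H_0^1(I)$ in $H_0^1(\Omega\setminus A_s)$, and let $W^\circ\subset H^{-1}(\Omega)$ be its annihilator. Condition \eqref{eq:UC} states that $W\cap\ker B^\star=\{0\}$. This intersection is the annihilator of $BU+W^\circ$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:UCdual}
\eqref{eq:UC}\quad\Longleftrightarrow\quad BU+W^\circ\text{ is dense in }H^{-1}(\Omega).
\end{equation}

\begin{lemma}\label{lem:lineality}
For $\ell\in W^\circ$, $h\in H^{-1}(\Omega)$ and $\mu\in\MM(f)$, we have
\[
L_\mu\ell=L_I\ell\qquad\text{and}\qquad S'(f;h+\ell)=S'(f;h)+L_I\ell .
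\]
\end{lemma}
\begin{proof}
Let $z:=L_I\ell$. The functional $-\Delta z-\ell$ vanishes on $H_0^1(I)$ and on $W$. Hence it vanishes on $H_0^1(\Omega\setminus A_s)$, and this space contains $V_\mu$ and $\KK(f)$. Since $z=0$ $\mu$-a.e., the first identity follows from \eqref{eq:relaxed}. Since $\KK(f)+z=\KK(f)$, the second one follows from \eqref{eq:dirder}.
\end{proof}

We can now prove the first half of the main result.

\begin{theorem}\label{thm:ss}
Assume that \eqref{eq:UC} holds. Then $L_O\in\GG(u)$ for all $O\in\OO(f)$, and
\[
\pBss T(u)=\{L_OB\mid O\in\OO(f)\}.
\]
In the compact case, this set also equals $\pBws T(u)$.
\end{theorem}
\begin{proof}
``$\subset$'': See Lemma~\ref{lem:upper}, which also covers $\pBws T(u)$ in the compact case.

``$\supset$'': Let $O\in\OO(f)$. By \eqref{eq:UCdual}, there are $k_n\in U$ and $\ell_n\in W^\circ$ with $h_n:=Bk_n+\ell_n\to h_O$. Lemma~\ref{lem:ray} provides $L_n\in\GG(u)$ with $L_nBk_n=S'(f;Bk_n)$. No bound on $\norm{k_n}_U$ is needed here. By Lemma~\ref{lem:lineality},
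\[
L_nh_n=S'(f;Bk_n)+L_I\ell_n=S'(f;h_n).
\]
According to Lemma~\ref{lem:G}(i), a subsequence of $\{L_n\}$ converges in the WOT to some $L_\mu\in\GG(u)$. In the limit, $L_\mu h_O=S'(f;h_O)$. Lemma~\ref{lem:expose} shows that $L_O=L_\mu\in\GG(u)$, and Lemma~\ref{lem:G}(ii) gives $L_OB\in\pBss T(u)$.
\end{proof}

\section{Generalized derivatives in the weak operator topology}\label{sec:WOT}
The second half of the main result follows by taking closures.

\begin{theorem}\label{thm:sw}
Assume that \eqref{eq:UC} holds. Then
\[
\pBsw T(u)=\{L_\mu B\mid\mu\in\MM(f)\}.
\]
In the compact case, this set also equals $\pBww T(u)$.
\end{theorem}
\begin{proof}
``$\subset$'': See Lemma~\ref{lem:upper}, which also covers $\pBww T(u)$ in the compact case.

``$\supset$'': Let $\mu\in\MM(f)$. Corollary~\ref{cor:dense} gives $O_n\in\OO(f)$ with $L_{O_n}\toWOT L_\mu$, and $L_{O_n}\in\GG(u)$ by Theorem~\ref{thm:ss}. Lemma~\ref{lem:G} implies $L_\mu\in\GG(u)$ and $L_\mu B\in\pBsw T(u)$.
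\end{proof}

If $B$ has dense range, then $B^\star$ is injective and \eqref{eq:UC} holds. This settles the case left open in \cite[Section~7]{RW}.

\begin{corollary}\label{cor:L2}
Let the Banach space $U$ be continuously and densely embedded in $H^{-1}(\Omega)$, and let $T=S|_U$. For every $u\in U$,
\[
\pBss T(u)=\{L_O|_U\mid O\in\OO(u)\},\qquad\pBsw T(u)=\{L_\mu|_U\mid\mu\in\MM(u)\}.
\]
If the embedding is compact, then $\pBws T(u)=\pBss T(u)$ and $\pBww T(u)=\pBsw T(u)$.
\end{corollary}

The embedding is dense and compact for $L^q(\Omega)$ with $2d/(d+2)<q\le\infty$, in particular for $L^2(\Omega)$, and for $H^k(\Omega)$ and $C^k(\bar\Omega)$. The choice $U=H^{-1}(\Omega)$ gives \cite[Theorem~5.6]{RW} without its regularity hypotheses.

The next example shows that \eqref{eq:UC} cannot simply be dropped. Without it, the generalized derivatives are not even determined by $\psi$, $\Phi(u)$ and $\Phi'(u)$.

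\begin{example}\label{ex:noUC}
Let $\psi=0$, $U=\R^2$ and $u=0$. Let $O$ be an open ball with $\bar O\subset\Omega$. We identify numbers with constant functions and compare
\[
\Phi_1(s,t):=s\qquad\text{and}\qquad\Phi_2(s,t):=s+t^2h_O .
\]
These maps have the same value and the same derivative at the origin. We have $T_1(s,t)=\max(s,0)\,w_\Omega$. Hence, all four differentials of $T_1$ at the origin consist of the two operators $0$ and $(a,b)\mapsto a\,w_\Omega$.

Since $\KK(0)=K$, we have $S=S'(0;\cdot)$, and Lemma~\ref{lem:expose} gives $S(t^2h_O)=t^2w_O$. The multiplier is $t^2\sigma_O$, so that $\KK(t^2h_O)=H_0^1(O)$ for $t\ne0$. Thus $(0,t)\in D_{T_2}$ and $T_2'(0,t)(a,b)=L_O(a+2tb\,h_O)$. Letting $t\to0$, we find that all four differentials of $T_2$ at the origin contain the further operator $(a,b)\mapsto a\,w_O$.
\end{example}

\section{Controls acting on a subdomain}\label{sec:local}
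In this section, $\omega\subset\Omega$ is open and nonempty, and $\Phi(u)=g+Bu$ with $g\in H^{-1}(\Omega)$. We assume that, for $p\in H_0^1(\Omega)$,
\begin{equation}\label{eq:localB}
B^\star p=0\quad\Longleftrightarrow\quad p=0\text{ a.e.\ on }\omega .
\end{equation}
The model case is the extension by zero on $U=L^2(\omega)$, which is compact. We do not assume \eqref{eq:UC}. Instead, we require at the given control $u$ that
\begin{equation}\label{eq:open}
I\cup\omega=_q\Theta\qquad\text{for an open set }\Theta\text{ with }\omega\subset\Theta\subset\Omega .
\end{equation}
This is clear if $\omega=\Omega$, or if $y$ and $\psi$ are continuous as in \cite[Theorem~5.6]{RW}. It also holds if $\psi$ is upper-semicontinuous and $f\in L^q(\Omega)$ with $q>d/2$. Indeed, in the decomposition $y=L_\Omega f+L_\Omega\xi(f)$, the first term is continuous in $\Omega$. The second one agrees q.e.\ with the limit of its averages over small balls, which is superharmonic and thus lower-semicontinuous. For this representative of $y$, the set $\{y>\psi\}$ is open.

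Let $R$ be the union of those connected components of $\Theta$ which meet $\omega$, and let $\chi_R$ be its indicator function. We define
\begin{equation}\label{eq:Z}
F:=\fsupp(\chi_R),\qquad Z:=\Omega\setminus(F\cup A_s).
\end{equation}
The set $Z$ is quasi-open. By Lemma~\ref{lem:cap}(ii), a function in $H_0^1(\Omega)$ vanishes a.e.\ on $R$ if and only if it vanishes q.e.\ on $F$. Thus $F$ is the closure of $R$ in the sense of capacity theory. Applying this equivalence to $w_{\Omega\setminus F}$ and to $w_{\Omega\setminus\bar R}$, we get $R\subset_qF\subset_q\bar R$. The open set $\Theta\setminus R$ does not meet $\bar R$, and $I\cap A_s=_q\emptyset$. Therefore,
\begin{equation}\label{eq:RZ}
\omega\subset R,\qquad R\cap Z=_q\emptyset,\qquad I\subset_qR\cup Z .
\end{equation}

The idea is to remove the obstacle on $Z$. We set $\tilde\psi:=-\infty$ on $Z$ and $\tilde\psi:=\psi$ elsewhere. Since $Z$ is quasi-open, $\tilde\psi$ is quasi upper-semicontinuous. All objects associated with $\tilde\psi$ are marked by a tilde. Note that $K\subset\tilde K$. The first lemma shows that no control, however large, notices this change.

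\begin{lemma}\label{lem:redundant}
We have $\tilde S\circ\Phi=S\circ\Phi$ on all of $U$. Moreover, $\tilde I(f)=_qI\cup Z$ and $\tilde A_s(f)=_qA_s$.
\end{lemma}
\begin{proof}
Every $z\in\tilde K$ satisfies $z\ge\psi=y$ q.e.\ on $A_s$, and thus $\dual{\xi(f)}{z-y}\ge0$. Hence $\tilde S(f)=y$ and $\tilde\xi(f)=\xi(f)$. This gives the formulas for the two sets.

Now let $v\in U$ be arbitrary and put $\tilde y:=\tilde S(\Phi(v))$ and $e:=(y-\tilde y)^+$. We have $\tilde y\ge\psi=y$ q.e.\ on $A(f)\setminus Z$. Together with \eqref{eq:RZ}, this shows $e\in H_0^1(I\cup Z)\subset H_0^1(R\cup Z)$. The spaces $H_0^1(R)$ and $H_0^1(Z)$ are orthogonal, again by \eqref{eq:RZ}. Their sum is therefore closed, and it equals $H_0^1(R\cup Z)$ by Lemma~\ref{lem:cap}(i). The component of $e$ in $H_0^1(Z)$ is $e_Z:=\chi_Ze\ge0$. It vanishes q.e.\ on $A_s$ and on $\omega$. Using \eqref{eq:localB}, we obtain
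\begin{align*}
\norm{e_Z}^2=(y-\tilde y,e_Z)
&=\dual{B(u-v)}{e_Z}+\dual{\xi(f)}{e_Z}-\dual{\tilde\xi(\Phi(v))}{e_Z}\\
&=-\dual{\tilde\xi(\Phi(v))}{e_Z}\le0 .
\end{align*}
Hence $\tilde y\ge y\ge\psi$ q.e.\ on $Z$, and so $\tilde y\in K$. Since $K\subset\tilde K$, it follows that $\tilde y=S(\Phi(v))$.
\end{proof}

The second lemma shows that the change restores unique continuation.

\begin{lemma}\label{lem:localUC}
Condition \eqref{eq:UC} holds at $u$ for the obstacle $\tilde\psi$.
\end{lemma}
\begin{proof}
Let $p\in H_0^1(\Omega\setminus A_s)$ be orthogonal to $H_0^1(I\cup Z)$ and let $B^\star p=0$. Then $p=0$ a.e.\ on $\omega$, so $p$ is also orthogonal to $H_0^1(\omega)$. By Lemma~\ref{lem:cap}(i) and \eqref{eq:open}, $p$ is orthogonal to $H_0^1(\Theta)$. Thus $p$ is harmonic, and hence analytic, in the open set $\Theta$. It vanishes on $\omega$ and therefore on $R$. This implies $p=0$ q.e.\ on $F$, so that $p\in H_0^1(Z)$. Since $p$ is orthogonal to this space, $p=0$.
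\end{proof}

\begin{theorem}\label{thm:local}
Assume \eqref{eq:localB} and \eqref{eq:open}, and let $Z$ be given by \eqref{eq:Z}. Then
\begin{align*}
\pBss T(u)&=\{L_OB\mid O\in\OO(f),\ Z\subset_qO\},\\
\pBsw T(u)&=\{L_\mu B\mid\mu\in\MM(f),\ \mu(Z)=0\}.
\end{align*}
If $B$ is compact, these sets also equal $\pBws T(u)$ and $\pBww T(u)$, respectively.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:redundant}, we have $T=\tilde S\circ\Phi$, and the conditions on the right-hand sides describe $\tilde\OO(f)$ and $\tilde\MM(f)$. By Lemma~\ref{lem:localUC}, Theorems~\ref{thm:ss} and~\ref{thm:sw} apply to the obstacle $\tilde\psi$.
\end{proof}

We illustrate the theorem with two examples in which $U=L^2(\omega)$, $B$ is the extension by zero, $g=0$ and $u=0$. In the first one, the new condition is effective. In the second one, a control far away from the contact set generates every capacitary measure on that set.

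\begin{example}
Let $\omega$, $O$ and $\Omega$ be concentric balls with radii $1$, $2$ and $3$, and let $\psi=0$. Then $I=_qA_s=_q\emptyset$, $R=\omega$ and $\Omega\setminus\bar\omega\subset_qZ$. If $\mu(Z)=0$, then $L_\mu\chi_\omega$ is harmonic in the connected set $\Omega\setminus\bar\omega$. The function $L_O\chi_\omega$ is not, since it is positive in $O$ and zero outside. Hence $L_OB\notin\pBww T(0)$, although $O\in\OO(0)$. In particular, \eqref{eq:main} fails.
\end{example}

\begin{example}
Let $\Omega$ be a ball, let $\Gamma\subset\Omega$ be a compact $(d-1)$-dimensional disc, and let $\psi:=-\dist(\cdot,\Gamma)^2$. Then $y=0$, $A(0)=\Gamma$ and $A_s=_q\emptyset$. For an arbitrarily small ball $\omega\subset\Omega\setminus\Gamma$, we get $R=\Omega\setminus\Gamma$. This set has full measure, so $Z=_q\emptyset$. Hence $\pBsw T(0)$ consists of the operators $L_\mu B$ for all $\mu\in\MM_0(\Omega)$ which are concentrated on $\Gamma$.

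If $\mu$ is the surface measure on $\Gamma$, then $L_\mu B\notin\pBss T(0)$. Otherwise, \eqref{eq:energy} and \eqref{eq:relaxed} would imply that $z:=L_\mu\chi_\omega$ vanishes $\mu$-a.e. As $V_\mu=H_0^1(\Omega)$, this would give $z=L_\Omega\chi_\omega$. But the latter function is positive on $\Gamma$.
\end{example}

\section{Stationarity systems and the reduced objective}\label{sec:stat}
We apply our results to the optimal control problem
\[
\text{Minimize}\quad j(u):=J(S(g+Bu),u)\quad\text{subject to}\quad u\in\Uad .
\]
Here, $B$ is the extension by zero on $U=L^2(\omega)$, the set $\Uad\subset U$ is closed and convex, and $J\colon H_0^1(\Omega)\times U\to\R$ is continuously Fr\'echet differentiable. The Bouligand subdifferential $\partial_Bj(u)$ is the set of all weak limits of gradients $j'(u_n)$, where $u_n\to u$ and $j$ is G\^ateaux differentiable at $u_n$. Such points $u_n$ need not belong to $D_T$.

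\begin{theorem}\label{thm:objective}
Assume \eqref{eq:open}, and let $Z$ be given by \eqref{eq:Z}. Then
\[
\partial_Bj(u)=\{B^\star L_\mu J_y(y,u)+J_u(y,u)\mid\mu\in\MM(f),\ \mu(Z)=0\}.
\]
For $\omega=\Omega$, assumption \eqref{eq:open} always holds and $Z=_q\emptyset$.
\end{theorem}
\begin{proof}
``$\supset$'': By Theorem~\ref{thm:local}, there are $u_n\in D_T$ with $u_n\to u$ and $T'(u_n)\toWOT L_\mu B$. The function $j$ is G\^ateaux differentiable at $u_n$, with
\[
j'(u_n)=T'(u_n)^\star J_y(T(u_n),u_n)+J_u(T(u_n),u_n).
\]
The partial derivatives of $J$ converge in norm, so we can pass to the weak limit.

``$\subset$'': By Lemma~\ref{lem:redundant}, we may replace $\psi$ by $\tilde\psi$ without changing $j$. The condition $\mu(Z)=0$ then becomes part of $\mu\in\MM(f)$, and we omit the tildes. Let $u_n\to u$ be G\^ateaux points of $j$ such that $j'(u_n)$ converges weakly, and set $f_n:=g+Bu_n$. For $k\le0$, consider $z:=S'(f_n;Bk)$. Since $\min(z,0)\in H_0^1(I(f_n))\subset\KK(f_n)$, we can test \eqref{eq:dirder} with this function and get $\norm{z^+}^2\le\dual{Bk}{z^+}\le0$. Thus $z=\min(z,0)$, and \eqref{eq:inI} gives $z=L_{I(f_n)}Bk$. Consequently, the two sides of
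\[
j'(u_n)=B^\star L_{I(f_n)}J_y(T(u_n),u_n)+J_u(T(u_n),u_n)
\]
agree when tested with $k\le0$. By linearity, they are equal. Lemma~\ref{lem:limits} now identifies the weak limit.

If $\omega=\Omega$, then $\Theta=R=\Omega$, and the last assertion follows from \eqref{eq:RZ}.
\end{proof}

Let $\NN_{\Uad}(u)$ denote the normal cone of $\Uad$ at $u\in\Uad$. By Theorem~\ref{thm:objective}, the inclusion $0\in\partial_Bj(u)+\NN_{\Uad}(u)$ holds if and only if there are $\mu\in\MM_0(\Omega)$ and $p\in V_\mu$ with
\begin{align*}
-\Delta p+\mu\,p&=J_y(y,u), & \mu(I\cup Z)&=0,\\
-p|_\omega-J_u(y,u)&\in\NN_{\Uad}(u), & \mu&=+\infty\text{ on }A_s ,
\end{align*}
where the differential equation is understood as in \eqref{eq:relaxed}. For $\omega=\Omega$, this is the capacitary system of \cite[Section~7]{RW}. It is remarked there that a description of the generalized derivatives on $L^2(\Omega)$ would lead from this system to the inclusion. We now see that the two conditions are equivalent, for every obstacle. Whether they are necessary for local optimality is a separate question, which is studied under regularity assumptions in \cite{RW} and \cite{AW}.

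\section{Conclusion}
Restricting the obstacle problem to a densely embedded Banach space of controls does not change its strong-strong and strong-weak generalized derivatives. For compact embeddings, such as that of $L^2(\Omega)$, weakly convergent controls add nothing new. More generally, an exact chain rule holds under the unique continuation property \eqref{eq:UC}. For controls on a subdomain, this property is restored by deleting a redundant part of the obstacle. The last step relies on the analyticity of harmonic functions, and the case of a subdomain for which neither \eqref{eq:UC} nor \eqref{eq:open} holds remains open.

\end{document}
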